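\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{alg}{Algorithm}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{innerassumption}{Assumption}
\newenvironment{assumption}[1]{\renewcommand\theinnerassumption{#1}\innerassumption}{\endinnerassumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\tr}{^\top}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\w}{\mathbf w}
\newcommand{\vv}{\mathbf v}
\newcommand{\dd}{\mathbf d}
\newcommand{\Rb}{\mathbf R}
\newcommand{\Rt}{\widetilde{\mathbf R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Parallel Inexact Levenberg-Marquardt Method without Weak Coupling: Quadratic Convergence to Nonisolated Solutions}
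\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large localization problems lead to nonlinear least squares problems whose unknowns are divided among several workers. The Parallel Inexact Levenberg-Marquardt (PILM) method of Fodor, Jakoveti\'c, Kreji\'c and Malaspina approximates each Levenberg-Marquardt (LM) step by block Jacobi sweeps. Its superlinear convergence was proved under a weak coupling assumption that forces the Jacobian to have full column rank. We prove that this assumption can be deleted if the sweeps are relaxed by a fixed weight, which can be read from the sparsity pattern. The coupling may be arbitrarily strong, the solutions need not be isolated, and the diagonal blocks may change rank along the solution set. We find the exact leading term of the error for any number of sweeps. It shows that logarithmically many sweeps give the order of the exact LM method, including quadratic convergence for zero-residual problems. One damping rule provides both this rate and global convergence. For the unrelaxed method we prove global convergence with any number of sweeps above a sharp damping threshold, and with no threshold for a fixed odd number. An example shows that the damping in the quadratic case cannot be lowered to any higher power of the residual, although the exact LM method allows this.

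\noindent Keywords: Distributed optimization; nonlinear least squares; inexact Levenberg-Marquardt method; block Jacobi iteration; local error bound; nonisolated solutions.
\end{abstract}

\section{Introduction}

In the adjustment of surveying networks and in sensor localization, a large number of unknown coordinates is fitted to measurements that involve a few points each. Such tasks are modeled by the Nonlinear Least Squares (NLS) problem
\begin{equation}\label{LS}
\min_{\x\in\R^n}F(\x),\qquad F(\x)=\tfrac12\|\Rb(\x)\|^2,
\end{equation}
where $\Rb:\R^n\to\R^m$ is the vector of residuals. We write $J$ for its Jacobian and $\g=J\tr\Rb$ for the gradient of $F$. When the Levenberg-Marquardt (LM) matrix $J\tr J+\mu I$ is too large to factorize, it is natural to split the unknowns into $K$ blocks and to assign each block to a worker.

Fodor, Jakoveti\'c, Kreji\'c and Malaspina \cite{PILM}, building on \cite{SLM}, introduced the Parallel Inexact Levenberg-Marquardt (PILM) method for this setting. It splits $J\tr J=P+B$ into its block diagonal and off-diagonal parts, and at iteration $k$ applies $\ell_k$ block Jacobi sweeps to the LM system with damping $\mu_k$. Theorem 3.1 of \cite{PILM} gives global convergence for $\mu_k=\max\{\mu_{\min},C_\mu\|B(\x^k)\|\}$ with $C_\mu>1$ and sufficiently many sweeps. Theorem 3.2 gives local linear convergence when both $B$ and the second-order term neglected by LM are small. The strongest result, Theorem 3.3, gives superlinear or quadratic convergence with vanishing damping. Besides the usual hypotheses of the LM theory, it assumes that near the solution
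\begin{equation}\label{E6}
\|B(\x)\|<\lambda_{\min}(P(\x)).\tag{E6}
\end{equation}

Condition \eqref{E6} makes $J\tr J$ positive definite. It therefore excludes the rank-deficient problems for which the error bound theory of LM was developed, such as networks whose measurements are invariant under rigid motions. It can also be violated by a single heavily weighted measurement between two blocks. Moreover, the damping rules in the global and the superlinear theorems are incompatible.

Our main contribution is to remove \eqref{E6}. We allow the sweeps to be relaxed by a weight $\beta$, which requires no further linear solves or communication. Any $\beta\in(0,2/\chi)$ works, where $\chi$ is the largest number of blocks that occur in one residual. We keep the remaining local hypotheses of \cite{PILM}, including their exponent $\delta\in(0,1]$, which can be taken equal to $1$ for zero-residual problems. We prove that the iterates converge to a stationary point $\z$ and that
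\begin{equation}\label{intro}
\Rb(\x^{k+1})-\Rb(\z)=(I-\beta W)^{\ell_k}\big(\Rb(\x^k)-\Rb(\z)\big)+O\big(\|\x^k-\z\|^{1+\delta}\big),
\end{equation}
where $W$ is the sum of the orthogonal projectors onto the ranges of the $K$ column blocks of $J(\z)$. Each sweep thus reduces the leading term by a fixed factor that depends only on $\beta$ and on the relative position of these subspaces. Convergence is superlinear whenever $\ell_k\to\infty$, and $O(\log(1/\|\g(\x^k)\|))$ sweeps give order $1+\delta$. Theorem \ref{thm:local} proves this for full steps, and Theorem \ref{thm:both} proves it for a globally convergent method with an arbitrary sequence $\{\ell_k\}$.

We also weaken the hypotheses of the other two theorems, with no relaxation. PILM converges globally for any number of sweeps if $C_\mu>(\chi-2)/(\chi-1)$, and this threshold is sharp. For a fixed odd number of sweeps, the damping need not be related to $B$ at all. This covers the parameters of the experiments in \cite{PILM}, which lie outside the theory given there. For linear convergence with a line search we need no condition on the size of $B$.

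Regarding earlier analyses, quadratic convergence of the exact LM method under an error bound is due to Yamashita and Fukushima \cite{YF} and Fan and Yuan \cite{FY}. The hypotheses for nonzero residuals come from Behling, Gon\c calves and Santos \cite{BGS}; see also \cite{FBGB}. The inexact theories in \cite{DYF,SRA} require the residual of the linear system to be at most of the order of $\mu_k$ times the current error or step. They do not show that a few sweeps reach this tolerance, and the contraction factor of the sweeps can tend to $1$ as $\mu_k\to0$. Marumo, Okuno and Takeda \cite{MOT} allow rough inner solutions by making the LM model a majorant of $F$, an idea related to our Lemma \ref{lem:contract}. Rebjock and Boumal \cite{RB} prove superlinear convergence to nonisolated minima for trust regions with truncated conjugate gradients, in a setting with no degenerating preconditioner. The distributed Newton method of \cite{LCLL} is superlinear, but it assumes strong convexity for this and assembles the full Hessian at the master.

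For nonsingular problems, estimates like \eqref{intro} belong to the classical theory of Newton-iterative methods \cite{OR,Sherman}. For linear singular problems, the convergence of relaxed block Jacobi iterations and their description by projectors are also classical \cite{Keller,Elfving}. To our knowledge, the nonlinear singular case with vanishing damping has not been treated. Its difficulty is that $P+\mu_kI$ can degenerate. A step can then be as long as the square root of the distance to the solution set, whereas the usual LM analysis needs steps of the order of that distance. We first prove linear convergence in spite of such steps, and then use a backward recursion from the limit point to show that they eventually disappear. Example \ref{ex:parabola} shows that with slightly smaller damping they can persist forever.

Section \ref{sec:method} describes the relaxed method. Section \ref{sec:analysis} contains the global and the local analysis. Section \ref{sec:examples} counts the sweeps and gives the examples that show sharpness.

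Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\vv\|_M^2=\vv\tr M\vv$ for a positive definite matrix $M$. The symbol $\preceq$ is the semidefinite order and $X^\dagger$ is the pseudoinverse of $X$. A superscript $k$ on a function means evaluation at $\x^k$.

\section{Relaxed Distributed Inexact LM method}\label{sec:method}

Partition the unknowns as $\x=(\x_1,\dots,\x_K)$ and the Jacobian as $J=(J_1,\dots,J_K)$, where $J_s=\partial\Rb/\partial\x_s$. Set
\[
H=J\tr J,\qquad P=\diag(J_1\tr J_1,\dots,J_K\tr J_K),\qquad B=H-P.
\]
Only residuals that involve several blocks contribute to $B$. For a point $\x$ and a damping parameter $\mu>0$, let
\[
A=H+\mu I,\qquad M=P+\mu I,\qquad N=M^{-1}A,\qquad \dd^\circ=-A^{-1}\g .
\]
The vector $\dd^\circ$ is the exact LM direction. A \emph{sweep} with weight $\beta>0$ replaces $\y$ by
\begin{equation}\label{sweep}
(1-\beta)\y-\beta M^{-1}(\g+B\y)=\y-\beta N(\y-\dd^\circ).
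\end{equation}
It costs one product with $B$ and $K$ independent block solves.

We fix weights $\beta_1,\dots,\beta_\nu>0$, and one \emph{inner iteration} consists of $\nu$ sweeps with these weights. The main case is $\nu=1$; longer cycles allow Chebyshev acceleration. Starting from $\y^0=0$, we obtain after $l$ inner iterations
\begin{equation}\label{inner}
\y^l=\dd^\circ-p(N)^l\dd^\circ,\qquad p(\lambda)=\prod_{i=1}^\nu(1-\beta_i\lambda).
\end{equation}

\begin{alg}[Relaxed PILM]\label{alg}\ \\
\textbf{Parameters:} weights $\beta_1,\dots,\beta_\nu$, $c>0$, and $\varepsilon_k>0$ with $\sum_k\varepsilon_k<\infty$.\\
\textbf{Iteration $k$:}
\begin{enumerate}[1:]
\item evaluate $\g^k$, $P^k$, $B^k$, and stop if $\g^k=0$;
\item select $\mu_k>0$ and an integer $\ell_k\ge1$;
\item perform $\ell_k$ inner iterations in parallel and set $\dd^k=\y^{\ell_k}$;
\item let $\alpha_k$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with
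\begin{equation}\label{ls}
F(\x^k+\alpha_k\dd^k)\le F(\x^k)-c\alpha_k^2\|\g^k\|^2+\varepsilon_k;
\end{equation}
\item set $\x^{k+1}=\x^k+\alpha_k\dd^k$.
\end{enumerate}
\end{alg}

For $\nu=1$ and $\beta_1=1$ this is exactly PILM. Line 4 is well defined because $F$ is continuous and $\varepsilon_k>0$. We always assume that the algorithm does not stop, since otherwise it has found a stationary point.

The choice of the weights depends on a number $\chi\ge1$ such that
\begin{equation}\label{chi}
H(\x)\preceq\chi P(\x)\quad\text{for all }\x .
\end{equation}
Such a number always exists. If every residual depends on at most $\chi$ blocks, the Cauchy-Schwarz inequality in each row gives $\|\sum_sJ_s\vv_s\|^2\le\chi\sum_s\|J_s\vv_s\|^2$. This bound is familiar from parallel coordinate descent \cite{RT}.

The matrix $N$ is self-adjoint in the inner product defined by $M$, and $\|\vv\|_A^2=\langle\vv,N\vv\rangle_M$. By \eqref{chi}, its eigenvalues lie in $(0,\chi]$. We call the weights \emph{admissible} if
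\begin{equation}\label{adm}
|p(\lambda)|<1\quad\text{for all }\lambda\in(0,\chi].
\end{equation}

\begin{remark}\label{rem:adm}
Admissibility places no restriction on the problem, since a single weight $\beta<2/\chi$ is admissible. If the coordinates of each point are kept in one block, then distances, angles and point-line distances involve at most three blocks, and $\beta=1/2$ can be used.

Theorem \ref{thm:local} needs \eqref{chi} only near the solution. Under \eqref{E6} it holds there with some $\chi<2$, so that the weight of PILM itself is admissible.
\end{remark}

\section{Convergence Analysis}\label{sec:analysis}

We label the assumptions as in \cite{PILM}. The global analysis uses only the following one.

\begin{assumption}{E2}\label{E2}
The map $\Rb$ is of class $C^1$ on $\R^n$.
\end{assumption}

\subsection{Global Convergence}

We consider three choices of the parameters:
\begin{enumerate}[(a)]
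\item the weights are admissible, and the $\ell_k$ are arbitrary;
\item the method is PILM, and the $\ell_k$ are odd and bounded;
\item the method is PILM, the $\ell_k$ are arbitrary, $\chi\ge2$, and $\mu_k\ge\mu_{\min}+\frac{\chi-2}{\chi-1}\|B^k\|$ for some $\mu_{\min}>0$.
\end{enumerate}
The role of parity in (b) is known from polynomial preconditioning \cite{Adams}.

\begin{lemma}\label{lem:descent}
Let Assumption \ref{E2} and one of (a)--(c) hold. For every compact set $X$ and all $0<\mu_-\le\mu_+$ there are $c_1,c_2>0$ such that
\[
(\g^k)\tr\dd^k\le-c_1\|\g^k\|^2,\qquad\|\dd^k\|\le c_2\|\g^k\|
\]
whenever $\x^k\in X$ and $\mu_k\in[\mu_-,\mu_+]$.
\end{lemma}

\begin{proof}
Formula \eqref{inner} can be written as
\begin{equation}\label{phi}
\y^\ell=-M^{-1/2}\varphi_\ell\big(M^{-1/2}AM^{-1/2}\big)M^{-1/2}\g,\qquad
\varphi_\ell(\lambda)=\frac{1-p(\lambda)^\ell}{\lambda}.
\end{equation}
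For the iterations in question, $M$ and $M^{-1}$ are uniformly bounded, and the eigenvalues of $M^{-1/2}AM^{-1/2}$ lie in a fixed compact interval $\Lambda\subset(0,\chi]$. It is enough to bound $1-p^{\ell_k}$ on $\Lambda$ above and below by positive constants.

In case (a) this follows from $\max_\Lambda|p|<1$. In case (b) we have $(1-\lambda)^\ell<1$ for all $\lambda>0$ and odd $\ell$, and only finitely many values of $\ell$ occur. In case (c), a convex combination of $B\preceq(\chi-1)P$ and $B\preceq\|B\|I$ gives
\[
B\preceq P+\frac{\chi-2}{\chi-1}\|B\|I .
\]
Hence $2M-A=P+\mu I-B\succeq\mu_{\min}I$. We can therefore take $\Lambda\subset(0,2)$, and again $\max_\Lambda|p|<1$.
\end{proof}

\begin{theorem}\label{thm:global}
Let Assumption \ref{E2} and one of (a)--(c) hold. Suppose that, for every compact set $X$ containing no stationary point, the set $\{\mu_k:\x^k\in X\}$ is bounded and bounded away from zero. Then, for any $\x^0$, all accumulation points of Algorithm \ref{alg} are stationary.
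\end{theorem}

\begin{proof}
Summing \eqref{ls} gives $\alpha_k\|\g^k\|\to0$. Suppose that a subsequence converges to $\x^*$ with $\g(\x^*)\ne0$. By Lemma \ref{lem:descent}, along a further subsequence $\dd^k\to\dd^*$ with $\g(\x^*)\tr\dd^*<0$. Choose $\alpha=2^{-j}$ with
\[
F(\x^*+\alpha\dd^*)<F(\x^*)-c\alpha^2\|\g(\x^*)\|^2 .
\]
By continuity, $\alpha$ satisfies \eqref{ls} for all large $k$ in this subsequence. For those $k$ we have $\alpha_k\ge\alpha$, which contradicts $\alpha_k\|\g^k\|\to0$.
\end{proof}

\begin{remark}
The rule $\mu_k=\max\{\mu_{\min},C_\mu\|B^k\|\}$ satisfies (c), with a possibly smaller $\mu_{\min}$, whenever $C_\mu>(\chi-2)/(\chi-1)$. Thus \cite[Theorem 3.1]{PILM} holds with a smaller $C_\mu$, with any $\ell_k\ge1$, and without Lipschitz continuity of $J$. The experiments in \cite{PILM} use $\ell_k=5$ and $\mu_k\in[10^{-10},10^{10}]$, which falls under (b).
\end{remark}

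\subsection{Local Convergence}

Let $S=\{\x:\g(\x)=0\}$, fix $\x^*\in S$, and let $B_r$ be the open ball around $\x^*$ of radius $r<1$. We write $e(\x)=\dist(\x,S)$ and $e_k=e(\x^k)$, and $\bar\x$ denotes a point of $S$ nearest to $\x$. Note that $\|\bar\x-\x^*\|\le2\|\x-\x^*\|$.

\begin{assumption}{E3}\label{E3}
The Jacobian is Lipschitz continuous on $B_r$ with constant $L$.
\end{assumption}

\begin{assumption}{E4}\label{E4}
For some $\omega>0$ we have $\omega e(\x)\le\|\g(\x)\|$ on $B_r$.
\end{assumption}

\begin{assumption}{E5}\label{E5}
For some $\sigma>0$ and $\delta\in[0,1]$ we have $\|J(\x)\tr\Rb(\z)\|\le\sigma\|\x-\z\|^{1+\delta}$ for all $\x\in B_r$ and $\z\in S\cap B_r$.
\end{assumption}

We denote by $L_2>0$ a bound for $\|J\|$ on $B_r$, and by $L_3$ a Lipschitz constant of $\g$ on $B_r$. We begin with a property of the stationary set.

\begin{lemma}\label{lem:const}
Let Assumptions \ref{E2}--\ref{E5} hold. There is $r_1\in(0,r]$ such that:
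\begin{enumerate}[i)]
\item if $\delta=0$ and $\sigma<\omega$, then $F$ is constant on $S\cap B_{r_1}$;
\item if $\delta>0$, then $\Rb$ is constant on $S\cap B_{r_1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integrating \ref{E5} along a segment gives
\begin{equation}\label{int}
\big|\Rb(\z)\tr(\Rb(\x)-\Rb(\z))\big|\le\tfrac\sigma2\|\x-\z\|^{2+\delta}\qquad(\x\in B_r,\ \z\in S\cap B_r).
\end{equation}
Let $\z,\z'\in S\cap B_r$ and $D=\|\z-\z'\|$. Apply \eqref{int} to this pair in both orders. The sum and the difference of the two inner products give
\[
\|\Rb(\z)-\Rb(\z')\|^2\le\sigma D^{2+\delta},\qquad|F(\z)-F(\z')|\le\sigma D^{2+\delta}.
\]
Put $(\Phi,\zeta)=(F,2)$ in case i) and $(\Phi,\zeta)=(\Rb,1+\delta/2)$ in case ii). In both cases $1<\zeta\le2$ and $\|\Phi(\z)-\Phi(\z')\|\le CD^\zeta$ for a constant $C$.

The midpoint $\h=(\z+\z')/2$ satisfies $\|\Rb(\h)-\frac12(\Rb(\z)+\Rb(\z'))\|\le LD^2/8$. Multiplying by $J(\h)\tr$ and using \ref{E4} and \ref{E5}, we find
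\[
\omega e(\h)\le\|\g(\h)\|\le\sigma(D/2)^{1+\delta}+LL_2D^2/8 .
\]
In case i) choose $\vartheta\in(\sigma/\omega,1)$, and in case ii) choose $\vartheta>0$ small. In both cases
\[
\varrho:=2\big((1+\vartheta^2)/4\big)^{\zeta/2}<1,
\]
and $e(\h)\le\vartheta D/2$ for all sufficiently small $D$. The distances $a=\|\z-\bar\h\|$ and $b=\|\z'-\bar\h\|$ are then at most $(1+\vartheta)D/2$. The parallelogram law gives $a^2+b^2=D^2/2+2e(\h)^2$, and so by concavity
\[
a^\zeta+b^\zeta\le2\big((a^2+b^2)/2\big)^{\zeta/2}\le\varrho D^\zeta .
\]

Insert $\bar\h$ between $\z$ and $\z'$, and repeat the construction for every consecutive pair. A point of generation $j$ lies within $((1+\vartheta)/2)^jD$ of a point of an earlier generation. All points therefore remain in $B_r$ if $\z,\z'\in B_{r_1}$ and $r_1$ is small. Summing along the chain obtained after $j$ generations gives $\|\Phi(\z)-\Phi(\z')\|\le C\varrho^jD^\zeta$, which tends to zero.
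\end{proof}

Linear convergence now follows from a standard error bound argument, in the manner of Luo and Tseng \cite{LT}.

\begin{theorem}\label{thm:linear}
Let Assumptions \ref{E2}--\ref{E5} hold with $\delta>0$ or $\sigma<\omega$, and let one of (a)--(c) hold. Suppose that $0<\mu_-\le\mu_k\le\mu_+$ whenever $\x^k\in B_r$, and that $\varepsilon_k\le a\theta^k$ for some $a>0$ and $\theta\in(0,1)$. If $\x^*$ is an accumulation point of Algorithm \ref{alg}, then $\x^k\to\x^*$ R-linearly.
\end{theorem}

\begin{proof}
Let $V$ be a small ball around $\x^*$. By Lemma \ref{lem:const} and \ref{E4}, on $V$ we have
\[
F(\x)-F(\x^*)=F(\x)-F(\bar\x)\le\frac{L_3}{2\omega^2}\|\g(\x)\|^2 .
\]
For $\x^k\in V$ and $\alpha\in(0,1]$, Lemma \ref{lem:descent} gives
\[
F(\x^k+\alpha\dd^k)\le F(\x^k)-\big(c_1\alpha-\tfrac12L_3c_2^2\alpha^2\big)\|\g^k\|^2 ,
\]
so $\alpha_k\ge\bar\alpha$ for a fixed $\bar\alpha>0$.

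Define $f_k=F(\x^k)-F(\x^*)+2a\theta^k/(1-\theta)$. By \eqref{ls}, $f_k-f_{k+1}\ge c\alpha_k^2\|\g^k\|^2+a\theta^k$ for every $k$. Since $\x^*$ is an accumulation point, $f_k$ decreases to zero. Consequently there are $\theta_1<1$ and $C$ such that $\x^k\in V$ implies
\[
f_{k+1}\le\theta_1f_k,\qquad\|\x^{k+1}-\x^k\|\le c_2\|\g^k\|\le C\sqrt{f_k}.
\]
Choose $j$ with $\|\x^j-\x^*\|+C\sqrt{f_j}/(1-\sqrt{\theta_1})$ smaller than the radius of $V$. By induction all later iterates lie in $V$, and the step lengths are bounded by a geometric sequence. The iterates thus converge R-linearly, and their limit must be $\x^*$.
\end{proof}

For comparison, \cite[Theorem 3.2]{PILM} concerns full steps and Q-linear convergence of $e_k$, and its hypotheses imply $5\sigma+\|B(\x^*)\|<\omega$.

We turn to vanishing damping. \emph{In Lemmas \ref{lem:sweeps}--\ref{lem:expansion}, Assumptions \ref{E2}--\ref{E5} hold with $\delta>0$ and the weights are admissible.} Put
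\[
\Rt(\x)=\Rb(\x)-\Rb(\x^*).
\]
Let $U\subset B_{r_1/2}$ be an open ball around $\x^*$ on which $\sigma e^\delta\le\omega/2$. For $\x\in U$, Lemma \ref{lem:const} gives $\Rt(\x)=\Rb(\x)-\Rb(\bar\x)$. Hence, with $\w=J(\x)\tr\Rb(\bar\x)$ and $e=e(\x)$,
\begin{gather}
\g=J\tr\Rt+\w,\qquad\|\w\|\le\sigma e^{1+\delta},\qquad\|\Rt-J(\x)(\x-\bar\x)\|\le\tfrac L2e^2,\label{split}\\
\frac{\omega}{2L_2}e\le\|\Rt\|\le L_2e,\qquad\Big|F(\x)-F(\x^*)-\tfrac12\|\Rt\|^2\Big|\le\sigma e^{2+\delta}.\label{equiv}
\end{gather}
The lower bound on $\|\Rt\|$ follows from \ref{E4} and \eqref{split}, and the last inequality follows from \eqref{int}. In particular $e$, $\|\Rt\|$ and $\|\g\|$ agree on $U$ up to constant factors.

We fix $m_\mu,\mu_+>0$ and consider $\x\in U\setminus S$ and $\mu$ with
\begin{equation}\label{damp}
m_\mu e^\delta\le\mu\le\mu_+ .
\end{equation}
Since $e<1$, this implies $e\le\mu/m_\mu$. The letter $C$ denotes constants that may depend on the problem, the weights, $m_\mu$ and $\mu_+$, but not on $\x$, $\mu$ or the number of inner iterations.

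The polynomial $(1-p(\lambda)^2)/\lambda$ is positive on $[0,\chi]$, by \eqref{adm} and $p'(0)<0$. Thus there is $c_p>0$ with
\begin{equation}\label{cp}
1-p(\lambda)^2\ge c_p\lambda\qquad(0\le\lambda\le\chi).
\end{equation}
We denote the inner error by $\vv^l=\dd^\circ-\y^l=p(N)^l\dd^\circ$.

\begin{lemma}\label{lem:sweeps}
Under \eqref{damp} the following estimates hold:
\begin{enumerate}[i)]
\item $\|\g-H(\x)(\x-\bar\x)\|\le Ce^{1+\delta}$ and $\|\dd^\circ\|\le Ce$;
\item $\|\vv^l\|_M\le Ce$ and $\|\vv^l\|_A\le Ce/\sqrt{l+1}$ for $l\ge0$;
\item $\|\y^l\|^2\le C\big(e^2+e^2/(\mu l)\big)$ for $l\ge1$, and in particular $\|\y^l\|\le C\sqrt e$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound follows from \eqref{split}. Together with $\|A^{-1}H\|\le1$ it gives $\|\dd^\circ\|\le e+Ce^{1+\delta}/\mu\le Ce$.

On $[0,\chi]$ we have $|p|\le1$ and $c_p\lambda p^{2l}\le(1-p^2)p^{2l}\le1/(l+1)$. Expanding $\dd^\circ$ in an $M$-orthonormal eigenbasis of $N$ yields
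\[
\|\vv^l\|_M\le\|\dd^\circ\|_M,\qquad\|\vv^l\|_A^2\le\frac{\|\dd^\circ\|_M^2}{c_p(l+1)}.
\]
Since $\|M\|\le L_2^2+\mu_+$, this proves ii). Part iii) follows from $\mu\|\vv^l\|^2\le\|\vv^l\|_A^2$ and $e\le\mu/m_\mu$.
\end{proof}

\begin{lemma}\label{lem:contract}
There are $\gamma\in(0,1/2)$ and $\tau_0>0$ with the following property. For every $\Gamma>0$, if $\x$ is sufficiently close to $\x^*$, \eqref{damp} holds, $\ell\ge1$, and
\[
e\le\tau_0\mu\ell\quad\text{or}\quad\|\y^\ell\|\le\Gamma e,
\]
then $\x+\alpha\y^\ell\in U$ and $\|\Rt(\x+\alpha\y^\ell)\|\le(1-\gamma\alpha)\|\Rt(\x)\|$ for all $\alpha\in(0,1]$.
\end{lemma}

\begin{proof}
Write $\y=\y^\ell$. By Lemma \ref{lem:sweeps} iii), the segment from $\x$ to $\x+\y$ lies in $U$ when $\x$ is close to $\x^*$. By \eqref{cp} we have $\lambda(p^{2\ell}-1)\le-c_p\lambda^2$ on $[0,\chi]$, and therefore
\[
2\g\tr\y+\y\tr A\y=\|\vv^\ell\|_A^2-\|\dd^\circ\|_A^2\le-c_p\|N\dd^\circ\|_M^2=-c_p\,\g\tr M^{-1}\g .
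\]
Using \eqref{split} and $-\mu\|\y\|^2-2\w\tr\y\le\|\w\|^2/\mu$, we obtain
\begin{align*}
\|\Rt+J\y\|^2-\|\Rt\|^2&=2\g\tr\y+\y\tr A\y-\mu\|\y\|^2-2\w\tr\y\\
&\le-\frac{c_p\omega^2}{L_2^2+\mu_+}e^2+\frac{\sigma^2}{m_\mu}e^{2+\delta}.
\end{align*}
By \eqref{equiv}, there is thus a fixed $\gamma\in(0,1/2)$ with $\|\Rt+J\y\|\le(1-2\gamma)\|\Rt\|$ near $\x^*$. Convexity of the norm and \ref{E3} give
\[
\|\Rt(\x+\alpha\y)\|\le(1-2\gamma\alpha)\|\Rt\|+\tfrac L2\alpha\|\y\|^2 .
\]
Under the first alternative $\|\y\|^2\le C(e+\tau_0)e$, and under the second $\|\y\|^2\le\Gamma^2e^2$. For small $\tau_0$ and $e$, both give $\frac L2\|\y\|^2\le\gamma\|\Rt\|$.
\end{proof}

The next lemma bounds the step in terms of the distance to one fixed stationary point. It will be essential that $C_0$ does not depend on that point.

\begin{lemma}\label{lem:kernel}
There is a constant $C_0$ with the following property. For every $\z\in S\cap U$ there is $C_\z$ such that, if \eqref{damp} holds and $t=\|\x-\z\|$ is sufficiently small, then
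\[
\|\y^l\|\le C_\z e+C_0\frac{te}{\mu\sqrt l}\qquad\text{for all }l\ge1 .
\]
\end{lemma}

\begin{proof}
Let $\widehat J=\diag(J_1,\dots,J_K)$, so that $P=\widehat J\tr\widehat J$ and $\|\widehat J(\x)-\widehat J(\z)\|\le Lt$. Let $\Pi$ be the orthogonal projector onto $\ker\widehat J(\z)$. Both $\widehat J(\z)\Pi$ and $J(\z)\Pi$ vanish. At the point $\x$ we therefore have, for every $\vv$,
\[
\|\Pi P\vv\|\le Lt\|\vv\|_M,\qquad\|\Pi H\vv\|\le Lt\|\vv\|_A .
\]
The identity $MN=A$ reads $\mu(N-I)=H-PN$. Since $\|N\vv\|_M\le\sqrt\chi\|\vv\|_A$, it follows that
\[
\|\Pi(N-I)\vv\|\le(1+\sqrt\chi)\frac{Lt}{\mu}\|\vv\|_A .
\]
Write $p(\lambda)=p(1)+(\lambda-1)p_1(\lambda)$. Then $\|p_1(N)\vv\|_A\le\max_{[0,\chi]}|p_1|\,\|\vv\|_A$, and $b:=|p(1)|<1$ because $1\in(0,\chi]$. With Lemma \ref{lem:sweeps} ii) we get
\[
\|\Pi\vv^{j+1}\|\le b\|\Pi\vv^j\|+\frac{Cte}{\mu\sqrt{j+1}} .
\]
For $0\le j<l$ we have $l\le(j+1)(l-j)$. Solving the recursion thus gives
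\begin{equation}\label{kerpart}
\|\Pi\vv^l\|\le\|\dd^\circ\|+\frac{Cte}{\mu\sqrt l}\sum_{i\ge0}b^i\sqrt{i+1}.
\end{equation}
None of these constants depends on $\z$.

For the other component,
\[
\|(I-\Pi)\vv^l\|\le\|\widehat J(\z)^\dagger\|\,\|\widehat J(\z)\vv^l\|\le\|\widehat J(\z)^\dagger\|\big(\|\vv^l\|_M+Lt\|\vv^l\|\big).
\]
If $Lt\|\widehat J(\z)^\dagger\|\le1/2$, then $\|\vv^l\|\le2\|\Pi\vv^l\|+2\|\widehat J(\z)^\dagger\|\|\vv^l\|_M$. The claim follows from \eqref{kerpart} and Lemma \ref{lem:sweeps}.
\end{proof}

\begin{lemma}\label{lem:capture}
Let $\bar\alpha\in(0,1]$ and $\theta=1-\gamma\bar\alpha$. There is $\tau\in(0,\tau_0]$ such that, for every $\Gamma>0$ and every neighborhood $V$ of $\x^*$, the following holds whenever $\x^j$ is sufficiently close to $\x^*$.

Let $\x^{k+1}=\x^k+\alpha_k\dd^k$ for $k\ge j$. Suppose that the iterations $k\ge j$ with $\x^k\in V$ satisfy \eqref{damp} and $\alpha_k\in[\bar\alpha,1]$. Suppose also that either all of them satisfy {\rm(I)} or all of them satisfy {\rm(II)}:
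\[
{\rm(I)}\quad e_k\le\tau\mu_k\ell_k,\qquad\qquad{\rm(II)}\quad\|\dd^k\|\le\Gamma e_k .
\]
Then $\|\Rt^{k+1}\|\le\theta\|\Rt^k\|$ for all $k\ge j$, the iterates converge to some $\z\in S\cap U$, and
\[
\|\x^k-\z\|=O(e_k),\qquad\|\dd^k\|=O(e_k).
\]
\end{lemma}

\begin{proof}
Here the constants may also depend on $\bar\alpha$. Choose $\tau\le\tau_0$ with
\begin{equation}\label{tau}
C_0\sqrt{\tau/m_\mu}\le1-\theta^{1/4}.
\end{equation}
Shrink $V$ to a closed ball in $U$ on which Lemma \ref{lem:contract} applies. As long as the iterates stay in $V$, that lemma gives $\|\Rt^{k+1}\|\le\theta\|\Rt^k\|$. By \eqref{equiv} and Lemma \ref{lem:sweeps} iii), the total length of these steps is at most $C\sqrt{e_j}$. If $\x^j$ is close enough to $\x^*$, the iterates therefore never leave $V$, and they converge to some $\z\in S\cap V$. With $t_k=\|\x^k-\z\|$, the same estimates give
\begin{equation}\label{rough}
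e_{k+i}\le C\theta^ie_k,\qquad t_k\le C\sqrt{e_k}\qquad(k\ge j,\ i\ge0).
\end{equation}

Under (II) we have $t_k\le\Gamma\sum_{i\ge0}e_{k+i}=O(e_k)$, and the proof is complete.

Under (I) we have $e_k^2/(\mu_k^2\ell_k)\le\tau/m_\mu$. For large $k$, Lemma \ref{lem:kernel} and \eqref{tau} give
\begin{equation}\label{stepbound}
\|\dd^k\|\le C_\z e_k+(1-\theta^{1/4})t_k .
\end{equation}
Since $t_k\le t_{k+1}+\|\dd^k\|$, we obtain the backward recursion $t_k\le\theta^{-1/4}(t_{k+1}+C_\z e_k)$. Applying it $h$ times gives
\[
t_k\le\theta^{-h/4}t_{k+h}+C_\z\sum_{i=0}^{h-1}\theta^{-(i+1)/4}e_{k+i}.
\]
By \eqref{rough}, the first term is $O(\theta^{h/4})$ and the sum is $O(e_k)$ uniformly in $h$. Letting $h\to\infty$ yields $t_k=O(e_k)$. Then \eqref{stepbound} yields $\|\dd^k\|=O(e_k)$.
\end{proof}

We can now identify the rate. For $\z\in S\cap U$ define
\[
W(\z)=\sum_{s=1}^KJ_s(\z)J_s(\z)^\dagger,\qquad
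q(\z)=\max\{|p(\lambda)|:\lambda\text{ is a nonzero eigenvalue of }W(\z)\},
\]
with $q(\z)=0$ if $W(\z)=0$. The matrix $W(\z)$ is positive semidefinite and has the same range as $J(\z)$. It is the limit of $J(\z)(P(\z)+\mu I)^{-1}J(\z)\tr$ as $\mu\downarrow0$, so \eqref{chi} gives $\|W(\z)\|\le\chi$. By admissibility, $q(\z)<1$.

\begin{lemma}\label{lem:expansion}
Fix $\z\in S\cap U$. Let $\x\to\z$ in such a way that \eqref{damp} holds and $\|\x-\z\|=O(e)$. Then, uniformly in $\ell\ge1$,
\[
\Rt(\x+\y^\ell)=p(W(\z))^\ell\,\Rt(\x)+O(\mu e),\qquad
\|\Rt(\x+\y^\ell)\|\le q(\z)^\ell\|\Rt(\x)\|+O(\mu e).
\]
\end{lemma}

\begin{proof}
The implied constants may depend on $\z$. Write $\bar J=J(\z)$, $W=W(\z)$, $q=q(\z)$ and $t=\|\x-\z\|$. We have $t=O(e)=O(\mu)$. Lemmas \ref{lem:sweeps} and \ref{lem:kernel} therefore give $\|\y^l\|+\|\vv^l\|=O(e)$ uniformly in $l$.

Let $X$ be one of $J(\x),J_1(\x),\dots,J_K(\x)$, and let $\bar X$ be the corresponding matrix at $\z$. Since $\|X-\bar X\|\le Lt$, each singular value $\varsigma$ of $X$ is either at most $Lt$ or bounded away from zero. In both cases $\varsigma/(\varsigma^2+\mu)=O(1)$, so
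\begin{equation}\label{bounded}
Y:=X(X\tr X+\mu I)^{-1}=O(1).
\end{equation}
Put $Q=YX\tr$ and $\bar Q=\bar X\bar X^\dagger$. Then
\[
Q(I-\bar Q)=Y(X-\bar X)\tr(I-\bar Q)=O(t).
\]
Also $(I-Q)X=\mu Y$, and hence $(I-Q)\bar Q=(I-Q)\bar X\bar X^\dagger=O(\mu+t)$. Subtracting the two relations gives $Q-\bar Q=O(\mu)$.

Applied to the blocks $J_s$, these estimates give $JM^{-1}=O(1)$ and $JM^{-1}J\tr=W+O(\mu)$. Since $N=M^{-1}J\tr J+\mu M^{-1}$, we conclude that $N=O(1)$ and $JN=WJ+O(\mu)$. We may replace $J$ by $\bar J$ at the cost of $O(t)$. Induction on the degree then gives
\[
\bar Jp(N)=p(W)\bar J+O(\mu).
\]
It follows that $\bar J\vv^{l+1}-p(W)\bar J\vv^l=O(\mu e)$ uniformly in $l$. This difference lies in the range of $\bar J$, which is invariant under $p(W)$ and on which $p(W)$ has norm at most $q<1$. Summing a geometric series, we obtain
\begin{equation}\label{prop}
\bar J\vv^\ell=p(W)^\ell\bar J\dd^\circ+O(\mu e).
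\end{equation}

By Lemma \ref{lem:sweeps} i), $A(\dd^\circ+\x-\bar\x)=O(\mu e)$. By \eqref{bounded} with $X=J$, we have $JA^{-1}=O(1)$. Together with \eqref{split}, this gives $\Rt(\x)+\bar J\dd^\circ=O(\mu e)$. Since $\|p(W)\|\le1$, we conclude from \eqref{prop} that
\[
\Rt(\x+\y^\ell)=\Rt(\x)+\bar J\dd^\circ-\bar J\vv^\ell+O(e^2)=p(W)^\ell\,\Rt(\x)+O(\mu e).
\]
Finally, $\Rt(\x)$ lies within $O(\mu e)$ of the range of $\bar J$, which gives the norm estimate.
\end{proof}

The following theorem is our main result. Its damping rule is that of \cite[Theorem 3.3]{PILM}.

\begin{theorem}\label{thm:local}
Let Assumptions \ref{E2}--\ref{E5} hold with $\delta\in(0,1]$, let the weights be admissible, and let $0<m_\mu\le M_\mu$. There are $\tau,r_0>0$ and $\theta\in(0,1)$ with the following property. Run Algorithm \ref{alg} from $\x^0\in B_{r_0}$ with $\alpha_k=1$, with $m_\mu e_k^\delta\le\mu_k\le M_\mu e_k^\delta$, and with
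\begin{equation}\label{product}
e_k\le\tau\mu_k\ell_k .
\end{equation}
Then $\|\Rt^{k+1}\|\le\theta\|\Rt^k\|$ for all $k$, and:
\begin{enumerate}[i)]
\item the iterates converge to a point $\z\in S\cap B_r$, and $\|\x^k-\z\|=O(e_k)$;
\item with $W=W(\z)$ and $q=q(\z)<1$,
\[
\Rt^{k+1}=p(W)^{\ell_k}\Rt^k+O(e_k^{1+\delta}),\qquad
\|\Rt^{k+1}\|\le q^{\ell_k}\|\Rt^k\|+O(\|\Rt^k\|^{1+\delta});
\]
\item the iterates converge Q-superlinearly if $\ell_k\to\infty$, and with Q-order at least $1+\delta$ if $q^{\ell_k}=O(\|\g^k\|^\delta)$.
\end{enumerate}
Condition \eqref{product} can be omitted if $\ell_k\ge1/(\tau m_\mu)$ for all $k$, or if $\delta<1$, or if $P(\x^*)$ is nonsingular.
\end{theorem}

\begin{proof}
Condition \eqref{damp} holds on $U$ with $\mu_+=M_\mu$. Lemma \ref{lem:capture}, with $\bar\alpha=1$, $j=0$ and alternative (I), gives the contraction and i). Lemma \ref{lem:expansion} then gives ii), because $\mu_k=O(e_k^\delta)$. By i) and \eqref{equiv}, the quantities $\|\x^k-\z\|$, $e_k$, $\|\Rt^k\|$ and $\|\g^k\|$ agree up to constant factors, so ii) implies iii).

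For the last assertion, note that $e_k/(\mu_k\ell_k)\le e_k^{1-\delta}/(m_\mu\ell_k)$. In the first two cases, (I) therefore holds whenever $\x^k$ lies in a small neighborhood $V$. In the third case, $M^{-1}$ is bounded near $\x^*$ independently of $\mu$, and Lemma \ref{lem:sweeps} i), ii) give alternative (II).
\end{proof}

\begin{remark}
Under \eqref{E6}, the theorem applies to PILM itself by Remark \ref{rem:adm}, and \eqref{product} is not needed. In that case $q$ is the spectral radius of $P(\z)^{-1}B(\z)$. This is at most the limit of the factors $\|B^k(P^k+\mu_kI)^{-1}\|$ used in \cite{PILM}.
\end{remark}

It remains to obtain these rates from an arbitrary starting point and without knowing $\tau$. Given any $\eta_0,\mu_+>0$, we use the rule
\begin{equation}\label{rule}
\mu_k=\min\{\mu_+,\eta_k\|\g^k\|^\delta\},\qquad
\eta_{k+1}=\begin{cases}2\eta_k&\text{if }\|\dd^k\|>\eta_k\|\g^k\|,\\ \eta_k&\text{otherwise.}\end{cases}
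\end{equation}

\begin{theorem}\label{thm:both}
Let Assumption \ref{E2} hold and let $\delta\in(0,1]$. Run Algorithm \ref{alg} from any $\x^0$ with admissible weights, the rule \eqref{rule}, arbitrary $\ell_k\ge1$, and $\varepsilon_k^{1/k}\to1$ (for example, $\varepsilon_k=(k+1)^{-2}$). Then every accumulation point is stationary.

If Assumptions \ref{E3}--\ref{E5} hold with this $\delta$ at one accumulation point $\x^*$, then $\alpha_k=1$ and $\eta_k$ is constant for all large $k$, and conclusions i)--iii) of Theorem \ref{thm:local} hold with $\z=\x^*$.
\end{theorem}

\begin{proof}
The first statement is case (a) of Theorem \ref{thm:global}. For $\x^k\in U$, condition \eqref{damp} holds with $m_\mu=\min\{\mu_+,\eta_0\omega^\delta\}$. This fixes $\gamma$ in Lemma \ref{lem:contract}. Let $C_1$ satisfy $\|\g\|\le C_1\|\Rt\|$ on $U$. Choose $\bar\alpha\in\{1,\frac12,\frac14,\dots\}$ with $cC_1^2\bar\alpha\le\gamma/4$, and take the corresponding $\tau$ from Lemma \ref{lem:capture}.

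Consider the iterations with $k$ large and $\x^k$ in a small neighborhood $V$ of $\x^*$. If $\{\eta_k\}$ is bounded, it is eventually equal to some $\bar\eta$, and (II) holds with $\Gamma=\bar\eta L_3$. If $\eta_k\to\infty$, then (I) holds, because
\[
\frac{e_k}{\mu_k}\le\max\Big\{\frac{e_k}{\mu_+},\frac1{\eta_k\omega^\delta}\Big\}.
\]
In both cases Lemma \ref{lem:contract} and \eqref{equiv} give, after shrinking $V$,
\[
F(\x^k+\bar\alpha\dd^k)-F(\x^k)\le-\frac{\gamma\bar\alpha}2\|\Rt^k\|^2+C\|\Rt^k\|^{2+\delta}
\le-\frac{\gamma\bar\alpha}4\|\Rt^k\|^2\le-c\bar\alpha^2\|\g^k\|^2 .
\]
Hence $\alpha_k\ge\bar\alpha$ for these iterations.

Since $\x^*$ is an accumulation point, Lemma \ref{lem:capture} applies from some index $j$ on. The whole sequence converges, necessarily to $\x^*$, and $e_k\to0$ at least geometrically. Moreover, $\|\x^k-\x^*\|=O(e_k)$ and $\|\dd^k\|=O(\|\g^k\|)$. By the last bound, $\eta_k$ is doubled only finitely often, so $\mu_k=O(e_k^\delta)$.

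Finally, $F(\x^k+\dd^k)-F(\x^k)+c\|\g^k\|^2=O(e_k^2)$, and this is eventually below $\varepsilon_k$ because $\varepsilon_k^{1/k}\to1$. Thus $\alpha_k=1$ for large $k$. Lemma \ref{lem:expansion} now gives ii), and iii) follows as before.
\end{proof}

\section{Implementation and Examples}\label{sec:examples}

The method fits the master-worker implementation of \cite{PILM}. Each worker factorizes its own block once per outer iteration, and no system that couples the workers is factorized. The only additions are the linear combination in \eqref{sweep} and the scalar test in \eqref{rule}.

Order $1+\delta$ is obtained without knowledge of $q$ from any choice with $\ell_k/\ln(1/\|\g^k\|)\to\infty$. If a bound $q\le\bar q\in(0,1)$ is available, one can take
\[
\ell_k=\max\big\{1,\lceil\delta\ln\|\g^k\|/\ln\bar q\rceil\big\}.
\]
For large $k$ we then have $\bar q^{\,\ell_k}\le\|\g^k\|^\delta\le\bar q^{\,\ell_k-1}$. Theorem \ref{thm:local} gives order $1+\delta$, so that $k=O(\ln\ln(1/e_k))$, and it also gives $\|\Rt^{k+1}\|\le C\bar q^{\,\ell_k}\|\Rt^k\|$. Multiplying these inequalities, we find
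\begin{equation}\label{count}
\sum_{j<k}\ell_j\le\frac{\ln(1/e_k)}{\ln(1/\bar q)}+O\big(\ln\ln(1/e_k)\big).
\end{equation}
This count cannot be derived from the contraction factor of the inner iteration. If $H(\z)$ is singular and $P(\z)$ is not, then $N$ has an eigenvalue of order $\mu_k$. That factor is then $1-O(\mu_k)$, and it would call for at least of the order of $1/\mu_k$ inner iterations.

Longer cycles reduce the number of sweeps. Let $\lambda_W$ be the smallest nonzero eigenvalue of $W$, and let $\kappa>1$ satisfy $\kappa\ge\chi/\lambda_W$. Take $\nu=\lceil\sqrt\kappa\rceil$, and let the numbers $1/\beta_i$ be the Chebyshev nodes of $[\chi/\kappa,\chi]$. These weights are admissible, and the classical Chebyshev bound \cite{Saad} gives
\[
q\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^\nu<\frac13 .
\]
By \eqref{count}, the total number of sweeps is asymptotically $O(\sqrt\kappa\,\ln(1/e_k))$. Since $W\succeq JJ\tr/\|P\|$ at $\z$, the number $1/\lambda_W$ is at most the ratio of the extreme nonzero eigenvalues of $H(\z)$. It can be arbitrarily smaller, because $W$ is unchanged by invertible linear changes of variables within the blocks.

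We close with two examples that show what the conditions on the parameters are needed for.

\begin{example}\label{ex:linear}
Let $R(\x)=x_1+\dots+x_\chi$ for an integer $\chi\ge3$, with one variable in each block. Then $P=I$, $\|B\|=\chi-1$ and $W=\chi$. The gradient is an eigenvector of $N$ with eigenvalue $\lambda=(\chi+\mu)/(1+\mu)$, so
\[
R(\x+\y^\ell)=\frac{\mu+\chi\,p(\lambda)^\ell}{\chi+\mu}\,R(\x).
\]
For PILM with $\mu=\chi-2=\frac{\chi-2}{\chi-1}\|B\|$ we have $p(\lambda)=-1$. Every even $\ell$ then gives $\y^\ell=0$, and the method stalls at any starting point. Hence neither the parity in (b) nor the threshold in (c) can be weakened.

For PILM with $\mu\le1/4$ we have $|p(\lambda)|\ge8/5$, and a full step increases $|R|$ for every $\ell$. So \eqref{E6} cannot be deleted without modifying the sweeps. For admissible weights and fixed $\ell$, the ratio $|R(\x+\y^\ell)/R(\x)|$ tends to $q^\ell$ as $\mu\to0$. The factor in Theorem \ref{thm:local} is therefore attained.
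\end{example}

\begin{example}\label{ex:parabola}
Let $R(u,v)=v-u^2/2$, with blocks $u$ and $v$ and the single admissible weight $\beta=1/2$. Assumptions \ref{E2}--\ref{E5} hold at the origin with $\delta=1$. The first diagonal block, $u^2$, loses rank there, and $q(0)=1/2$.

Let $0<u\le1$, and suppose that $\xi=\mu\ell/u^2$ is small. Put $a=u/\sqrt{u^2+\mu}$ and $b=1/\sqrt{1+\mu}$; both are $1+O(\xi/\ell)$. The matrix $M^{-1/2}AM^{-1/2}$ has eigenvectors $(-1,1)$ and $(1,1)$, with eigenvalues $1+ab$ and $1-ab$, and
\[
M^{-1/2}\g=R\Big[\frac{a+b}2(-1,1)+\frac{b-a}2(1,1)\Big].
\]
In \eqref{phi} we have $\varphi_\ell(1+ab)=\frac12+O(\xi)$ and $0<\varphi_\ell(1-ab)\le\ell/2$. The two components of $\y^\ell$ are thus $\frac R{2u}(1+O(\xi))$ and $-\frac R2(1+O(\xi))$. After a full step,
\begin{equation}\label{map}
u^+=u+\frac R{2u}\big(1+O(\xi)\big),\qquad R^+=-\frac{R^2}{8u^2}\big(1+O(\xi)\big)+O(\xi|R|),
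\end{equation}
with absolute implied constants.

First fix a small $\xi$ and take $u^2=\mu\ell/\xi$. Then $|R^+/R|\ge\xi|R|/(16\mu\ell)-1$. With $\mu=\bar\mu|R|$ and $\bar\mu\ell$ small, a full step increases the residual at points arbitrarily close to the origin. So the contraction in Theorem \ref{thm:local} does require a condition such as \eqref{product}.

Next take $\mu_k=|R^k|^{\delta'}$ with $\delta'>1$. For $\delta'\le2$, the exact LM method with this damping is locally quadratically convergent \cite{FY}. Prescribe any sequence with $\ell_k^{1/k}\to1$, for example $\ell_k=(k+1)^2$. We show that full steps converge only linearly from some points arbitrarily close to the origin.

Let $\psi=R/u^2$ and $\mathcal I=[-3/2,-1]$. For $\psi\in\mathcal I$ and small $\xi$, \eqref{map} gives
\[
\frac15\le\frac{u^+}u\le\frac35,\qquad\psi^+=-\frac{\psi^2}{2(2+\psi)^2}+O(\xi).
\]
As long as $\psi_0,\dots,\psi_k\in\mathcal I$, we have $u_k\le(3/5)^ku_0$ and $\xi_k=O(\ell_ku_k^{2\delta'-2})$. These numbers $\xi_k$ are uniformly small if $u_0$ is small. The endpoints of $\mathcal I$ are then mapped close to $-9/2$ and $-1/2$, which lie on opposite sides of $\mathcal I$.

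Fix such a $u_0$ and regard $\psi_k$ as a continuous function of $\psi_0$. By induction and the intermediate value theorem, there are nested compact intervals $\mathcal I=\mathcal I_0\supset\mathcal I_1\supset\cdots$ with $\psi_k(\mathcal I_k)=\mathcal I$. For $\psi_0$ in their intersection, the iterates converge to the origin and
\[
|R^{k+1}|\ge\tfrac2{75}|R^k|\qquad\text{for all }k .
\]
For $\ell_k=(k+1)^2$ this happens even though $q^{\ell_k}$ is eventually smaller than every power of $e_k$. The damping exponent $1$ in the quadratic case of Theorem \ref{thm:local} is therefore the largest possible.
\end{example}

\section{Conclusion}

With a fixed relaxation weight, the parallel LM method of \cite{PILM} attains order $1+\delta$ under the hypotheses used for the exact LM method. No assumption on the strength of the coupling or on the ranks of the Jacobian and its blocks is needed. The gain per sweep is determined by the ranges of the Jacobian blocks at the limit point, and a single damping rule joins this local behavior to global convergence. For the unrelaxed method, we determined how much damping global convergence requires and showed that a fixed odd number of sweeps removes the requirement.

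The sharp rate is asymptotic, and the constant in its remainder depends on the limit point. As in \cite{PILM}, the damping rule uses the exponent $\delta$. All results concern exact block solves in exact arithmetic, and we have not tested the relaxed method numerically.

\begin{thebibliography}{99}

\bibitem{Adams} L. Adams. $m$-step preconditioned conjugate gradient methods. \emph{SIAM J. Sci. Stat. Comput.} 6, 1985.

\bibitem{BGS} R. Behling, D. S. Gon\c calves, and S. A. Santos. Local convergence analysis of the Levenberg-Marquardt framework for nonzero-residue nonlinear least-squares problems under an error bound condition. \emph{J. Optim. Theory Appl.} 183, 2019.

\bibitem{DYF} H. Dan, N. Yamashita, and M. Fukushima. Convergence properties of the inexact Levenberg-Marquardt method under local error bound conditions. \emph{Optim. Methods Softw.} 17, 2002.

\bibitem{Elfving} T. Elfving. Block-iterative methods for consistent and inconsistent linear equations. \emph{Numer. Math.} 35, 1980.

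\bibitem{FY} J. Fan and Y. Yuan. On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption. \emph{Computing} 74, 2005.

\bibitem{FBGB} R. Filippozzi, E. Boos, D. S. Gon\c calves, and F. Baz\'an. Convergence analysis of Levenberg-Marquardt method with singular scaling for nonzero residue nonlinear least-squares problems. arXiv:2408.10370, 2024.

\bibitem{PILM} L. Fodor, D. Jakoveti\'c, N. Kreji\'c, and G. Malaspina. Parallel inexact Levenberg-Marquardt method for nearly-separable nonlinear least squares. arXiv:2312.09064, 2023.

\bibitem{Keller} H. B. Keller. On the solution of singular and semidefinite linear systems by iteration. \emph{SIAM J. Numer. Anal.} 2, 1965.

\bibitem{SLM} N. Kreji\'c, G. Malaspina, and L. Swaenen. Splitted Levenberg-Marquardt method for large-scale sparse problems. arXiv:2206.05188, 2022.

\bibitem{LCLL} C. Liu, L. Chen, L. Luo, and J. C. S. Lui. Communication efficient distributed Newton method with fast convergence rates. arXiv:2305.17945, 2023.

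\bibitem{LT} Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. \emph{Ann. Oper. Res.} 46, 1993.

\bibitem{MOT} N. Marumo, T. Okuno, and A. Takeda. Majorization-minimization-based Levenberg-Marquardt method for constrained nonlinear least squares. arXiv:2004.08259, 2020.

\bibitem{OR} J. M. Ortega and W. C. Rheinboldt. \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.

\bibitem{RB} Q. Rebjock and N. Boumal. Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices. arXiv:2311.07404, 2023.

\bibitem{RT} P. Richt\'arik and M. Tak\'a\v c. Parallel coordinate descent methods for big data optimization. \emph{Math. Program.} 156, 2016.

\bibitem{Saad} Y. Saad. \emph{Iterative Methods for Sparse Linear Systems}. Second edition, SIAM, 2003.

\bibitem{Sherman} A. H. Sherman. On Newton-iterative methods for the solution of systems of nonlinear equations. \emph{SIAM J. Numer. Anal.} 15, 1978.

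\bibitem{SRA} B. Symoens, M. Rahimi, and M. Ahookhosh. Inexact Levenberg-Marquardt methods under H\"older metric subregularity. arXiv:2507.16461, 2025.

\bibitem{YF} N. Yamashita and M. Fukushima. On the rate of convergence of the Levenberg-Marquardt method. In \emph{Topics in Numerical Analysis}, Springer, 2001.

\end{thebibliography}
\end{document}
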